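\documentclass[leqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Self-normalized tests for relevant hypotheses in functional time series: a proof without invariance principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
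\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of \cite{DKV} that their self-normalized test for a relevant deviation in the mean of a functional time series is consistent and has asymptotic level $\alpha$. The original argument rests on an invariance principle for dependent random functions. We replace it by the central limit theorem for i.i.d.\ real random variables and one elementary estimate: making $r$ consecutive block sums independent costs $O(r)$ in mean square, whatever the block length. The one sample, two sample and change point problems are all covered, and two moments suffice. We also show that one degenerate case has to be removed from the original statement of the change point theorem.
\end{abstract}

\section{Introduction}\label{sec1}

Many questions about functional data concern a squared norm $d$, for example that of a mean function or of the difference between two mean functions. If small values of $d$ are of no practical importance, one fixes a threshold $\Delta>0$ and tests the \emph{relevant hypotheses}
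\begin{equation}\label{hyp}
H_0: d\le\Delta \quad\text{versus}\quad H_1: d>\Delta\,.
\end{equation}
For time series the natural estimator of $d$ has an unknown long-run variance. Building on \cite{Shao} and \cite{ShaoZhang}, a self-normalized test for \eqref{hyp} in which this variance cancels was constructed by \cite{DKV}, henceforth DKV. Their main result gives the limiting rejection probability. It comes in three versions, for one sample, two samples and an unknown change point [Theorems 2.1, 2.2 and 3.1 of DKV; we refer to the arXiv version of February 2020].

The proofs in DKV start from the theorem of \cite{BHR}, which approximates the function valued partial sum process uniformly by Gaussian processes built from the spectral decomposition of the long-run covariance operator. For the change point problem they add a joint invariance principle for the two error processes, a functional limit theorem for the criterion defining the change point estimator, three successive improvements of its rate, and an equicontinuity argument. The theorem of \cite{BHR} was extended to two moments by \cite{Jirak}, and quoting this result instead weakens the assumptions but leaves the route unchanged. The later work on self-normalization for functional data that we know of also proves or assumes an invariance principle [see \cite{DetteTang}, \cite{Bastian} and \cite{HR} among others].

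Our purpose is to show that no invariance principle is needed, not even Donsker's theorem. There are three reasons.
\begin{itemize}
\item[(i)] The normalizer is an integral. Hence weak convergence in an $L^2$-space is enough, and it is required for a single real valued projection of the data. A law of large numbers and a variance bound remove the infinite dimensional remainder.
\item[(ii)] One block estimate (Lemma \ref{block}) reduces all of this to i.i.d.\ variables. Blocks of length one give the variance bound, which implies the law of large numbers, and long blocks give the normal limit.
\item[(iii)] By an analysis of variance identity and the same law of large numbers, the estimated change point is off by $O_\Prob(1)$ observations. The triangle inequality then reduces the change point problem to the two sample problem.
\end{itemize}
Beyond basic properties of weak convergence and Brownian motion, we quote only the Lindeberg--L\'evy theorem and, for the untrimmed change point test in the absence of a change, the ergodicity of i.i.d.\ sequences. No result of DKV or \cite{BHR} is used.

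The ingredients have well known ancestors. The tests and the expansion of the squared norm are due to DKV. Coupling through independent copies of the innovations is the device of \cite{Wu} and \cite{HK}. Approximation by independent blocks goes back to \cite{Bernstein}, and we take limits in the order familiar from Theorem 3.2 of \cite{Billingsley}. That integral functionals do not require tightness in the uniform norm is the theme of \cite{CK}, and passing through the squares in the law of large numbers is the method of \cite{Rajchman}. The identity in (iii) is the merging formula associated with \cite{Ward}. Bounded estimation errors for change points are known from \cite{Bai} for scalar data and from \cite{ARS} for an unweighted functional CUSUM estimator. What we contribute is a complete proof from these elementary tools.

Section \ref{sec2} states the results for one and two samples, and Section \ref{sec3} treats the change point problem. Theorems are numbered as in DKV. All proofs are given in Section \ref{proofs}.

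\section{Relevant hypotheses and self-normalization}\label{sec2}

Let $\Hc$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; in DKV, $\Hc=L^2([0,1])$. For a random element $Y$ we write $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. Fix $\Delta>0$, $\alpha\in(0,1)$ and an arbitrary probability measure $\nu$ on $(0,1)$. With a standard Brownian motion $\Bb$, put
\[
\V=\Big(\int\lambda^2\big(\Bb(\lambda)-\lambda\Bb(1)\big)^2\nu(d\lambda)\Big)^{1/2},\qquad \W=\frac{\Bb(1)}{\V}\,,
\]
and let $q$ be the $(1-\alpha)$-quantile of $\W$. By Fubini's theorem $\V>0$ almost surely. As a function of the Brownian bridge, $\V$ is independent of $\Bb(1)$. Thus $\W$ has no atoms and $\Prob(\W>q)=\alpha$.

Each of the three tests is computed from an $\Hc$-valued process $\{D_N(\lambda)\}_{\lambda\in[0,1]}$, where $N$ is the total sample size. With
\[
\hat\T_N=\|D_N(1)\|^2,\qquad
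\hat\V_N=\Big(\int\big[\|D_N(\lambda)\|^2-\lambda^2\|D_N(1)\|^2\big]^2\nu(d\lambda)\Big)^{1/2},
\]
it rejects $H_0$ if $\hat\T_N>\Delta+q\hat\V_N$. The assertion to be proved is always
\begin{equation}\label{claim}
\lim_{N\to\infty}\Prob\big(\hat\T_N>\Delta+q\hat\V_N\big)=
\begin{cases}
0&\text{if } d<\Delta\,,\\
\alpha&\text{if } d=\Delta \text{ and }\tau^2>0\,,\\
1&\text{if } d>\Delta\,,
\end{cases}
\end{equation}
where $D_N$, $d$ and $\tau^2$ depend on the problem.

\subsection{One sample problems}\label{sec21}

We work with error processes $(\eta_j)_{j\in\Z}$ of the following kind.
\begin{itemize}
\item[(E1)] $\eta_j=f(\eps_j,\eps_{j-1},\ldots)$, where $\eps=(\eps_j)_{j\in\Z}$ is an i.i.d.\ sequence in a measurable space $\mathcal S$ and $f:\mathcal S^\infty\to\Hc$ is measurable. Moreover, $\|\eta_0\|_2<\infty$ and $\E\eta_0=0$.
\end{itemize}
Let $\eps^{[0]},\eps^{[1]},\ldots$ be copies of $\eps$, independent of $\eps$ and of each other. The process \emph{restarted at time $k$} is
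\[
\eta_j^{[k]}=f\big(\eps_j,\ldots,\eps_{k+1},\eps^{[k]}_k,\eps^{[k]}_{k-1},\ldots\big),\qquad j>k\,.
\]
\begin{itemize}
\item[(E2)] $A:=\sum_{\ell\ge1}\|\eta_\ell-\eta_\ell^{[0]}\|_2<\infty$.
\end{itemize}
The long-run variance in the direction $u\in\Hc$ is
\begin{equation}\label{sigma}
\sigma^2(u)=\sum_{h\in\Z}\E\big[\langle u,\eta_0\rangle\langle u,\eta_h\rangle\big]\,.
\end{equation}
For $h\ge1$ the variable $\eta_h^{[0]}$ is centered and independent of $\eta_0$. The terms with index $\pm h$ are therefore bounded by $\|u\|^2\|\eta_0\|_2\|\eta_h-\eta_h^{[0]}\|_2$ in modulus, and the series converges absolutely.

\begin{theorem}\label{thm1}
Let $X_j=\mu+\eta_j$, where $\mu\in\Hc$ and the errors satisfy (E1) and (E2). Then \eqref{claim} holds for
\[
D_N(\lambda)=\frac1N\sum_{j=1}^{\floor{N\lambda}}X_j\,,\qquad d=\|\mu\|^2,\qquad \tau^2=4\sigma^2(\mu)\,.
\]
\end{theorem}

The proof is in Section \ref{proofs2}, and its idea is as follows. With $R_N(\lambda)=D_N(\lambda)-\lambda\mu$ we have
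\[
\|D_N(\lambda)\|^2-\lambda^2d=2\lambda\langle\mu,R_N(\lambda)\rangle+\|R_N(\lambda)\|^2 .
\]
The linear term is real valued and produces the limit $\W$. The quadratic term enters the normalizer through $\int\|R_N\|^4d\nu$, which has to be $o_\Prob(1/N)$. We bound one factor $\|R_N\|^2$ uniformly, where no rate is needed, and the other one in expectation, where no uniformity is needed.

\begin{remark}\label{remass}
Assumptions (A1)--(A4) of DKV imply (E1) and (E2). Indeed, put $x_\ell=\E\|\eta_\ell-\eta_\ell^{[0]}\|^{2+\psi}$. Their condition (A4) says that $\sum_\ell x_\ell^{1/\kappa}<\infty$ for some $\kappa>2+\psi>2$. Hence $x_\ell\le1$ for large $\ell$, and then $\|\eta_\ell-\eta_\ell^{[0]}\|_2\le x_\ell^{1/(2+\psi)}\le x_\ell^{1/\kappa}$. For $\Hc=L^2([0,1])$ we have $\sigma^2(u)=\iint u(s)u(t)C(s,t)\,ds\,dt$, where $C$ is the long-run covariance kernel. So in all three theorems $\tau^2$ is the constant used by DKV.
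\end{remark}

\subsection{Two sample problems}\label{sec22}

\begin{theorem}\label{thm2}
Let $(X_j)$ and $(Y_j)$ be independent time series with means $\mu_1$ and $\mu_2$, whose errors satisfy (E1) and (E2) and have long-run variances $\sigma_1^2(\cdot)$ and $\sigma_2^2(\cdot)$. Let $N=m+n$, $m/N\to\rho\in(0,1)$ and $g=\mu_1-\mu_2$. Then \eqref{claim} holds for
\[
D_N(\lambda)=\frac1m\sum_{j=1}^{\floor{m\lambda}}X_j-\frac1n\sum_{j=1}^{\floor{n\lambda}}Y_j\,,\qquad d=\|g\|^2,\qquad
\tau^2=4\Big(\frac{\sigma_1^2(g)}{\rho}+\frac{\sigma_2^2(g)}{1-\rho}\Big).
\]
\end{theorem}

\section{Relevant change points in the mean function}\label{sec3}

Let $(\eta_{1,j})$ and $(\eta_{2,j})$ satisfy (E1) and (E2) with the same innovations $\eps$ and possibly different maps $f_1,f_2$. Denote their long-run variances by $\sigma_1^2(\cdot)$ and $\sigma_2^2(\cdot)$. For an unknown $\theta_0\in(0,1)$ and $k_0=\floor{N\theta_0}$ we observe
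\begin{equation}\label{model}
X_j=\begin{cases}\mu+\eta_{1,j}&\text{if }1\le j\le k_0\,,\\ \mu+\delta+\eta_{2,j}&\text{if }k_0<j\le N\,.\end{cases}
\end{equation}
Splitting the sample after observation $k$, where $1\le k<N$, gives
\[
D_N(\lambda,k)=\frac1k\sum_{j=1}^{\floor{\lambda k}}X_j-\frac1{N-k}\sum_{j=k+1}^{k+\floor{\lambda(N-k)}}X_j\,,\qquad
\hat f(k)=\frac{k(N-k)}{N^2}\,\|D_N(1,k)\|^2 ,
\]
and we set $\hat f(N)=0$. Fix a trimming parameter $\gamma\in[0,1/2)$ with $\gamma<\theta_0<1-\gamma$, and let $\hat k$ be any measurable maximizer of $\hat f(k)$ over $\floor{N\gamma}+1\le k\le N-\floor{N\gamma}$. The next result sharpens the rate $o_\Prob(\sqrt N)$ of Proposition 3.1 in DKV.

\begin{prop}\label{prop}
If $\delta\ne0$ in model \eqref{model}, then $\hat k-k_0=O_\Prob(1)$.
\end{prop}

\begin{theorem}\label{thm3}
Consider model \eqref{model}. If both $\gamma=0$ and $\delta=0$, assume that at least one of $\sigma_1^2(\cdot)$, $\sigma_2^2(\cdot)$ is not identically zero. Then \eqref{claim} holds for
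\[
D_N(\lambda)=D_N(\lambda,\hat k)\,,\qquad d=\|\delta\|^2,\qquad
\tau^2=4\Big(\frac{\sigma_1^2(\delta)}{\theta_0}+\frac{\sigma_2^2(\delta)}{1-\theta_0}\Big).
\]
\end{theorem}

Both results are proved in Section \ref{proofs3}. The proofs show that $\Prob(\hat k=N)\to0$, so the definition of the test on this event does not matter. Proposition \ref{prop} does most of the work: only $O_\Prob(1)$ observations are put into the wrong sample, and each of them moves $D_N$ by $o_\Prob(N^{-1/2})$.

\begin{remark}\label{counter}
Theorem \ref{thm3} leaves out the case where $\gamma=0$, $\delta=0$ and $\sigma_1^2\equiv\sigma_2^2\equiv0$ hold simultaneously. The statement in DKV formally includes it, although their argument for $\delta=0$ divides by the trimming parameter. The assertion can fail in this case.

Take $\Hc=\mathbb R$ (or the constant functions in $L^2([0,1])$), $\gamma=0$ and $X_j=\eps_j-\eps_{j-1}$ with independent symmetric signs $\eps_j$. All assumptions of DKV hold, and $d=0$. For $N\ge4$ consider the event $\{\eps_1=1,\ \eps_0=\eps_{N-1}=\eps_N=-1\}$, which has probability $1/16$. On this event $\hat f(k)=(\eps_k+1)^2/(k(N-k))$ for $k<N$, so that $\hat k=1$. Moreover, $D_N(1,1)=2+O(1/N)$ and $D_N(\lambda,1)=O(1/N)$ for $\lambda<1$. Now let $\alpha=1/20$, $\Delta=1$, and let $\nu$ be the point mass at $\lambda_0=1/101$. Then $\lambda_0^{3/2}(1-\lambda_0)^{1/2}\,\W$ is standard Cauchy, which gives $q\lambda_0^2=\cot(\pi/20)/10<2/\pi$. On our event, for large $N$,
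\[
\hat\T_N-q\hat\V_N=4(1-q\lambda_0^2)+O(1/N)>1=\Delta\,.
\]
The rejection probability is thus eventually at least $1/16>\alpha$.
\end{remark}

\begin{remark}
The method does not give weak convergence in $\ell^\infty([0,1])$, which DKV obtain as an intermediate step and which is not part of the three theorems. We do not discuss their extensions to other normalizers, multiple change points or covariance operators.
\end{remark}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Aue et~al.(2018)]{ARS} Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B} 80, 509--529.
\bibitem[Bai(1994)]{Bai} Bai, J. (1994). Least squares estimation of a shift in linear processes. \emph{J. Time Series Anal.} 15, 453--472.
\bibitem[Bastian(2026)]{Bastian} Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.
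\bibitem[Berkes et~al.(2013)]{BHR} Berkes, I., Horv\'ath, L. and Rice, G. (2013). Weak invariance principles for sums of dependent random functions. \emph{Stochastic Process. Appl.} 123, 385--403.
\bibitem[Bernstein(1927)]{Bernstein} Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.} 97, 1--59.
\bibitem[Billingsley(1999)]{Billingsley} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.
\bibitem[Cremers and Kadelka(1986)]{CK} Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \emph{Stochastic Process. Appl.} 21, 305--317.
\bibitem[Dette, Kokot and Volgushev(2020)]{DKV} Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. \emph{J. R. Stat. Soc. B} 82, 629--660. arXiv:1809.06092.
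\bibitem[Dette and Tang(2022)]{DetteTang} Dette, H. and Tang, J. (2022). An RKHS approach for pivotal inference in functional linear regression. arXiv:2202.08051.
\bibitem[Heinrichs and Rodr\'{\i}guez(2026)]{HR} Heinrichs, F. and Rodr\'{\i}guez, L. A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.
\bibitem[H\"ormann and Kokoszka(2010)]{HK} H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Ann. Statist.} 38, 1845--1884.
\bibitem[Jirak(2013)]{Jirak} Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. \emph{Statist. Probab. Lett.} 83, 2291--2296.
\bibitem[Rajchman(1932)]{Rajchman} Rajchman, A. (1932). Zaostrzone prawo wielkich liczb. \emph{Mathesis Polska} 6, 145--161.
\bibitem[Shao(2010)]{Shao} Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72, 343--366.
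\bibitem[Shao and Zhang(2010)]{ShaoZhang} Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\bibitem[Ward(1963)]{Ward} Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.} 58, 236--244.
\bibitem[Wu(2005)]{Wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\end{thebibliography}
}

\appendix

\section{Proofs}\label{proofs}

Let $\bar\nu$ be the measure $\nu$ plus a unit mass at the point $1$. The symbol $\weak$ denotes convergence in distribution in the separable Hilbert space $L^2(\bar\nu)$. On this space evaluation at $1$ is continuous.

\subsection{Technical preliminaries}\label{prelim}

Assume (E1) and (E2), and write $S_k=\eta_1+\dots+\eta_k$. The restarted process $(\eta^{[k]}_{k+j})_{j\ge1}$ has the law of $(\eta_j)_{j\ge1}$ and is independent of the $\sigma$-field $\Fc_k$ generated by $(\eps_j)_{j\le k}$ and $(\eps^{[l]})_{l<k}$. By stationarity,
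\begin{equation}\label{restart}
\sum_{j>k}\|\eta_j-\eta_j^{[k]}\|_2=A\qquad\text{for every }k\ge0\,.
\end{equation}

\begin{lemma}\label{block}
Fix a block length $b\ge1$ and put $U_i=\sum_{j=(i-1)b+1}^{ib}\eta_j^{[(i-1)b]}$. Then $U_1,U_2,\ldots$ are independent copies of $S_b$, and
\[
\E\Big\|S_{rb}-\sum_{i=1}^rU_i\Big\|^2\le3A^2r\qquad(r\ge0)\,.
\]
\end{lemma}

\begin{proof}
The $U_i$ are functions of disjoint sets of innovations, which gives the first claim. The block error $e_i=S_{ib}-S_{(i-1)b}-U_i$ is $\Fc_{ib}$-measurable, and $\|e_i\|_2\le A$ by \eqref{restart}. Write
\[
\sum_{l=i+1}^re_l=\sum_{j=ib+1}^{rb}\big(\eta_j-\eta_j^{[ib]}\big)+\Big[\sum_{j=ib+1}^{rb}\eta_j^{[ib]}-\sum_{l=i+1}^rU_l\Big].
\]
The first sum on the right has $\|\cdot\|_2$-norm at most $A$, and the bracket is centered and independent of $\Fc_{ib}$. Hence $\E\langle e_i,\sum_{l=i+1}^re_l\rangle\le A^2$. Expanding the square gives $\E\|\sum_{i\le r}e_i\|^2\le rA^2+2rA^2$.
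\end{proof}

The choice $b=1$ yields
\begin{equation}\label{var}
\|S_k\|_2\le c\sqrt k\,,\qquad\text{where } c=\|\eta_0\|_2+\sqrt3A\,.
\end{equation}

\begin{lemma}\label{lln}
As $L\to\infty$, $\sup_{k\ge1}\|S_k\|/(k+L)\to0$ in probability. The same holds for the backward sums $S_k^-=\eta_0+\dots+\eta_{1-k}$.
\end{lemma}

\begin{proof}
For $r^2\le k<(r+1)^2$ we have $\|S_k\|\le\|S_{r^2}\|+\sum_{j=r^2+1}^{r^2+2r}\|\eta_j\|$. By \eqref{var} the right-hand side has $\|\cdot\|_2$-norm at most $3cr$. Therefore
\[
\E\sup_{k\ge1}\frac{\|S_k\|^2}{(k+L)^2}\le\sum_{r\ge1}\frac{9c^2r^2}{(r^2+L)^2}\longrightarrow0
\]
by dominated convergence. Since $S_k^-$ has the law of $S_k$, the argument also applies backwards.
\end{proof}

\begin{lemma}\label{clt}
For $u\in\Hc$ let $Z_n(\lambda)=n^{-1/2}\langle u,S_{\floor{n\lambda}}\rangle$. Then $Z_n\weak\sigma(u)\Bb$.
\end{lemma}

\begin{proof}
Fix $b$, put $p=\floor{n/b^2}$ and $s_b^2=\E\langle u,S_b\rangle^2/b$, and define
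\[
Z_{n,b}(\lambda)=n^{-1/2}\sum_{i=1}^{p\floor{b\lambda}}\langle u,U_i\rangle\,.
\]
This step function has $b$ independent jumps, at the points $1/b,\ldots,1$. By the Lindeberg--L\'evy theorem each jump converges in law to $\mathcal N(0,s_b^2/b)$. Thus $Z_{n,b}\weak s_b\Bb(\floor{b\,\cdot}/b)$ as $n\to\infty$. As $b\to\infty$ we have $s_b\to\sigma(u)$, because \eqref{sigma} converges absolutely, and so these limits converge uniformly to $\sigma(u)\Bb$.

The integer $k=bp\floor{b\lambda}$ satisfies
\[
0\le n\lambda-k=\lambda(n-b^2p)+bp\,(b\lambda-\floor{b\lambda})\le b^2+n/b\,.
\]
We apply Lemma \ref{block} to $S_k$, with $r=p\floor{b\lambda}\le n/b$, and \eqref{var} to $S_{\floor{n\lambda}}-S_k$. For every $\lambda\in[0,1]$ this gives
\[
\|Z_n(\lambda)-Z_{n,b}(\lambda)\|_2\le\|u\|\Big(A\sqrt{3/b}+c\sqrt{1/b+b^2/n}\Big).
\]
Consequently $\limsup_{n}\E\int(Z_n-Z_{n,b})^2d\bar\nu=O(1/b)$. Letting first $n\to\infty$ and then $b\to\infty$, we obtain $\E h(Z_n)\to\E h(\sigma(u)\Bb)$ for every bounded Lipschitz function $h$ on $L^2(\bar\nu)$.
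\end{proof}

\subsection{Proofs of the results in Section \ref{sec2}}\label{proofs2}

Let $g\in\Hc$ and $\tau\ge0$. We call $D_N$ \emph{$(g,\tau)$-regular} if $R_N(\lambda)=D_N(\lambda)-\lambda g$ satisfies
\begin{itemize}
\item[(R1)] $\sup_{\lambda\in[0,1]}\|R_N(\lambda)\|=o_\Prob(1)$,
\item[(R2)] $N\int\|R_N\|^2d\bar\nu=O_\Prob(1)$,
\item[(R3)] $2\sqrt N\langle g,R_N\rangle\weak\tau\Bb$.
\end{itemize}
These properties persist if $D_N$ is changed by a term which is $o_\Prob(N^{-1/2})$ uniformly in $\lambda$.

\begin{lemma}\label{crit}
If $D_N$ is $(g,\tau)$-regular, then \eqref{claim} holds with $d=\|g\|^2$. For $d\ne\Delta$, condition (R1) alone is sufficient.
\end{lemma}

\begin{proof}
By (R1), $\hat\T_N\to d$ and $\hat\V_N\to0$ in probability, which settles the case $d\ne\Delta$. Let $d=\Delta$ and $\tau>0$, and consider
\[
G_N(\lambda)=\sqrt N\big(\|D_N(\lambda)\|^2-\lambda^2d\big)=2\lambda\sqrt N\langle g,R_N(\lambda)\rangle+\sqrt N\|R_N(\lambda)\|^2 .
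\]
The last term is negligible in $L^2(\bar\nu)$, because
\[
N\int\|R_N\|^4d\bar\nu\le\sup_\lambda\|R_N(\lambda)\|^2\cdot N\int\|R_N\|^2d\bar\nu=o_\Prob(1)\,.
\]
Hence $G_N\weak G$, where $G(\lambda)=\tau\lambda\Bb(\lambda)$. The functional
\[
\Phi(z)=z(1)-q\Big(\int\big(z(\lambda)-\lambda^2z(1)\big)^2\nu(d\lambda)\Big)^{1/2}
\]
is continuous on $L^2(\bar\nu)$. Therefore $\sqrt N(\hat\T_N-\Delta-q\hat\V_N)=\Phi(G_N)$ converges in law to $\Phi(G)=\tau\V(\W-q)$. This limit has no atom at $0$ and is positive with probability $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
With $g=\mu$ we have $R_N(\lambda)=S_{\floor{N\lambda}}/N+O(1/N)$, uniformly in $\lambda$. Now (R1) follows from Lemma \ref{lln} with $L=N$, (R2) from \eqref{var} by taking expectations, and (R3) from Lemma \ref{clt}. Lemma \ref{crit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
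Let $S^X_k$ and $S^Y_k$ be the partial sums of the two error processes. Uniformly in $\lambda$,
\[
R_N(\lambda)=S^X_{\floor{m\lambda}}/m-S^Y_{\floor{n\lambda}}/n+O(1/N)\,,
\]
so (R1) and (R2) follow as before. By Lemma \ref{clt} and independence,
\[
2\sqrt N\langle g,R_N\rangle\weak\frac{2\sigma_1(g)}{\sqrt\rho}\,\Bb_1-\frac{2\sigma_2(g)}{\sqrt{1-\rho}}\,\Bb_2
\]
with independent Brownian motions $\Bb_1,\Bb_2$. The limit has the law of $\tau\Bb$. Thus $D_N$ is $(g,\tau)$-regular, and Lemma \ref{crit} applies.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec3}}\label{proofs3}

Define
\[
Q_N(L)=\max\frac{\big\|\sum_{s<j\le t}(X_j-\E X_j)\big\|}{t-s+L}\,,
\]
where the maximum runs over all integers $0\le s<t\le N$ such that $s$ or $t$ belongs to $\{0,k_0,N\}$. Then
\begin{equation}\label{Q}
Q_N(L_N)=o_\Prob(1)\qquad\text{for every sequence }L_N\to\infty\,.
\end{equation}
Indeed, the sums that stay on one side of $k_0$ run forwards from $0$ or $k_0$, or backwards from $k_0$ or $N$. By stationarity, Lemma \ref{lln} covers each of these four families. Any other sum splits at $k_0$ into two sums of this kind.

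\subsubsection{Proof of Proposition \ref{prop}}

Merging two groups of observations with sizes $a,b$ and means $x,y$ increases the residual sum of squares by $\frac{ab}{a+b}\|x-y\|^2$. In particular, $N\hat f(k)$ is the cost of merging the index sets $(0,k]$ and $(k,N]$. For $1\le k<k_0$ let $x,y,z$ be the sample means over $(0,k]$, $(k,k_0]$ and $(k_0,N]$. We can merge these three groups by starting with the first two or with the last two, and the total cost is the same. Equating the two costs gives
\begin{equation}\label{anova}
\frac{N\big(\hat f(k_0)-\hat f(k)\big)}{k_0-k}=\frac{N-k_0}{N-k}\,\|y-z\|^2-\frac{k}{k_0}\,\|x-y\|^2 .
\end{equation}
Let $L_N\to\infty$. By \eqref{Q} we have $z=\mu+\delta+o_\Prob(1)$. For all $1\le k\le k_0-L_N$,
\[
\|y-\mu\|\le2Q_N(L_N)\,,\qquad
\sqrt{\frac k{k_0}}\,\|x-\mu\|\le\frac{k+\sqrt{k_0}}{\sqrt{kk_0}}\,Q_N(\sqrt{k_0})\le2Q_N(\sqrt{k_0})\,.
\]
Since $(N-k_0)/(N-k)\ge1-\theta_0$, the right-hand side of \eqref{anova} is at least $(1-\theta_0)\|\delta\|^2-o_\Prob(1)$, uniformly in these $k$. With probability tending to one, all of them therefore satisfy $\hat f(k)<\hat f(k_0)$.

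The argument uses only \eqref{Q}, which is unaffected by reversing the order of the sample. So the same conclusion holds for $k_0+L_N\le k<N$. It also holds for $k=N$, because $\hat f(k_0)\to\theta_0(1-\theta_0)\|\delta\|^2>0$ in probability. For large $N$ the point $k_0$ lies in the range of maximization, and hence $\Prob(|\hat k-k_0|\ge L_N)\to0$. As $L_N\to\infty$ was arbitrary, $\hat k-k_0=O_\Prob(1)$. \qed

\subsubsection{Proof of Theorem \ref{thm3}}

\textbf{The case $\delta\ne0$.} Restart the second error process at $k_0$. By \eqref{restart} this changes $D_N(\lambda,k_0)$ by $O_\Prob(1/N)$, uniformly in $\lambda$, and it makes the two segments independent. The proof of Theorem \ref{thm2}, with $m=k_0$, therefore shows that $D_N(\cdot,k_0)$ is $(-\delta,\tau)$-regular.

Let $M_N=\max_{j\le N}\|X_j\|$. The $X_j$ have only two distinct laws, both with finite second moment, so a union bound gives $M_N=o_\Prob(\sqrt N)$. When $k$ increases by one, the first sum in $D_N(\lambda,k)$ changes by at most one term and the second sum by at most two. Taking into account the change of the two denominators, we get
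\[
\sup_\lambda\|D_N(\lambda,k+1)-D_N(\lambda,k)\|\le\Big(\frac2{k+1}+\frac3{N-k}\Big)M_N\qquad(1\le k\le N-2)\,.
\]
With Proposition \ref{prop} it follows that
\[
\sup_\lambda\|D_N(\lambda,\hat k)-D_N(\lambda,k_0)\|=O_\Prob(1)\,M_N/N=o_\Prob(N^{-1/2})\,.
\]
Thus $D_N(\cdot,\hat k)$ is $(-\delta,\tau)$-regular as well, and Lemma \ref{crit} applies.

\medskip\noindent
\textbf{The case $\delta=0$.} Now $d=0<\Delta$, so it suffices to verify (R1) with $g=0$. The second sum in $D_N(\lambda,k)$ is a difference of two sums ending at $N$. For $1\le L\le k\le N-L$ we therefore have
\[
\sup_\lambda\|D_N(\lambda,k)\|\le\|\mu\|/L+6Q_N(L)\,.
\]
We let $L=L_N$ tend to infinity sufficiently slowly and use \eqref{Q}. This proves (R1), provided that
\begin{equation}\label{ends}
\min(\hat k,N-\hat k)\to\infty\qquad\text{in probability.}
\end{equation}
For $\gamma>0$ this holds by the definition of $\hat k$, and the proof is complete.

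It remains to prove \eqref{ends} for $\gamma=0$. For fixed $k\ge1$, \eqref{Q} gives
\[
N\hat f(k)=\frac1k\Big\|\sum_{j=1}^k\eta_{1,j}\Big\|^2+o_\Prob(1)\,,\qquad
N\hat f(N-k)=\frac1k\Big\|\sum_{j=N-k+1}^N\eta_{2,j}\Big\|^2+o_\Prob(1)\,.
\]
So $N\hat f$ is $O_\Prob(1)$ within any fixed distance of the two ends, and it is enough to show that $\max_kN\hat f(k)\to\infty$ in probability. Suppose $\sigma_1^2\not\equiv0$, and let $\Lambda=\limsup_k\|S_k\|/\sqrt k$ for the first error process. Lemma \ref{clt} at $\lambda=1$ yields
\[
\Prob(\Lambda\ge x)\ge\limsup_{k\to\infty}\Prob\big(\|S_k\|\ge x\sqrt k\big)>0\qquad\text{for every }x>0\,.
\]
As a shift invariant function of the i.i.d.\ sequence $\eps$, the variable $\Lambda$ is almost surely constant. Hence $\Lambda=\infty$ almost surely, and for every $x>0$
\[
\liminf_{N\to\infty}\Prob\big(\max_kN\hat f(k)>x\big)\ge\lim_{K\to\infty}\Prob\big(\max_{k\le K}\|S_k\|^2/k>x\big)=1\,.
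\]
If instead $\sigma_2^2\not\equiv0$, the same argument applies to $\hat f(N-k)$ and the backward sums $S_k^-$ of the second error process. \qed

\end{document}
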